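\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\def\CC{\mathbb C}
\def\RR{\mathbb R}
\def\CP{\overline{\CC_+}}
\def\LX{{\rm L}(X)}
\def\LUX{{\rm L}(U,X)}
\def\LL{\mathcal L}
\def\re{\mathop{\rm Re}\nolimits}
\def\imag{\mathop{\rm Im}\nolimits}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Short proofs for multipliers of weighted function spaces and the stability of retarded delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This note gives short proofs of the two principal theorems in a paper of Alajyan and Partington. The norm of an operator-valued $H^\infty$ multiplier of a Zen space is found by taking powers of a scalar function. No reproducing kernels or surjectivity hypothesis are needed, and the values may lie in any complex Banach space. The spectral criterion for $H^\infty$ stability of a retarded delay system with a bounded operator coefficient is then deduced from one standard inequality, which gives necessity and sufficiency together. Two examples are included.
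\end{abstract}

\noindent {\bf 2020 Subject Classification:} 30H10, 30H20, 44A10, 47N70, 93B36

\section{Introduction}

In the frequency-domain theory of linear systems, a system is stable when its transfer function is bounded and analytic on the open right half-plane $\CC_+$, and the supremum norm of this function measures its gain; see \cite{francis,partington}. Alajyan and Partington \cite{AP} proved two theorems on the operator-valued form of this principle. We simplify the proofs of both, keeping their numbering.

The first theorem \cite[Thm.~2.2]{AP} concerns the Zen spaces $A^2_\nu(H)$, the Hilbert-valued versions of spaces studied in \cite{harper,JPP}. Multiplication by a bounded analytic operator-valued function $G$ has norm at most $\|G\|_\infty$ there, with equality if the Laplace transform maps a certain weighted $L^2$ space onto $A^2_\nu(H)$. The proof in \cite{AP}, like that of Kucik \cite{kucik} in the scalar case, constructs reproducing kernels through the Laplace transform and applies the adjoint of the multiplier to them. The classical multiplier bound for functional Banach spaces \cite{DRS} likewise needs point evaluations to be bounded. For scalar Zen spaces, this boundedness and the surjectivity were established by Peloso and Salvatori \cite[Prop.~4.1, Thm.~4.3]{PS}, so the extra hypothesis in \cite{AP} can already be removed by applying their work coordinatewise. In Section~\ref{sec:2} we obtain the equality directly from the definition of the norm, using none of these results.

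The second theorem \cite[Thm.~3.2]{AP}, also in \cite[Ch.~2]{thesis}, concerns the transfer function
\begin{equation}\label{eq:G}
G(s)=\bigl(P(s)I+Q(s)e^{-sh}A\bigr)^{-1},
\end{equation}
with $A$ a bounded operator, $h\ge0$, and $P,Q$ polynomials such that $\deg P>\deg Q$. A typical source is the equation $\dot x(t)+Ax(t-h)=u(t)$. The theorem says that $G$ is bounded and analytic on $\CC_+$ exactly when none of the functions $P(s)+\lambda Q(s)e^{-sh}$, for $\lambda$ in the spectrum of $A$, vanishes on $\CP$. The proof in \cite{AP} estimates $G$ outside a half-disc, and argues by contradiction inside it, using approximate null vectors and a convergent subsequence. A third step, from boundedness on the open half-plane to invertibility on its boundary, is left to the reader. Quoting the continuity of inversion would shorten the second step, but would leave the other two.

In Section~\ref{sec:3} we treat all three at once by working with $1/\|G(s)\|$, taken to be zero where the inverse does not exist. This function is continuous and, outside one trivial case, tends to infinity. Its infimum over $\CC_+$ is therefore its minimum over $\CP$, and the theorem follows.

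The tools are classical, and the contribution here lies in the economy of the proofs. Taking high powers to remove a constant is familiar from the spectral radius formula. The reciprocal of the norm of the inverse is a standard object in the theory of pseudospectra; see Lindner and Schmeckpeper \cite{LS} and, for analytic operator functions, Colbrook and Townsend \cite{CT}.

All Banach spaces are complex and nonzero. The bounded operators from $U$ to $X$ form the space $\LUX$, abbreviated to $\LX$ if $U=X$, and $\sigma(A)$ is the spectrum of $A$. By $H^\infty(\LUX)$ we mean the analytic functions $G:\CC_+\to\LUX$ for which $\|G\|_\infty=\sup_{s\in\CC_+}\|G(s)\|$ is finite.

\section{Gain on weighted $L^2$ spaces}\label{sec:2}

Fix a Borel measure $\nu$ on $[0,\infty)$ that is doubling at the origin: for some constant $R$,
\begin{equation}\label{eq:doubling}
0<\nu[0,2t)\le R\,\nu[0,t)<\infty\qquad(t>0).
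\end{equation}
For a Banach space $X$, an analytic function $F:\CC_+\to X$ belongs to the Zen space $A^2_\nu(X)$ if
\begin{equation}\label{eq:norm}
\|F\|^2=\sup_{\epsilon>0}\int_{\CP}\|F(s+\epsilon)\|^2\,d\nu(x)\,dy<\infty
\qquad(s=x+iy).
\end{equation}
A point mass at $0$ gives the Hardy space, and Lebesgue measure gives the Bergman space.

The scalar space always contains the zero-free function
\[
f_0(s)=\frac{e^{-s}}{1+s}.
\]
Indeed, $|f_0(s+\epsilon)|^2\le e^{-2x}/(1+y^2)$, and every decaying exponential is $\nu$-integrable because $\nu[0,2^k)\le R^k\nu[0,1)$.

The link with weighted signals is the isometry \cite[Thm.~2.1]{AP}. Neither of the two theorems depends on it. We include it for completeness, with the computation of Jacob, Partington and Pott \cite[Prop.~2.3]{JPP}.

\begin{prop}
Let $H$ be a separable Hilbert space, and put $w(t)=2\pi\int_{[0,\infty)}e^{-2xt}\,d\nu(x)$. The Laplace transform $\LL$ maps $L^2(0,\infty,w(t)\,dt,H)$ isometrically into $A^2_\nu(H)$.
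\end{prop}

\begin{proof}
Let $f$ be in the weighted space. Since $w(t)\ge2\pi\nu[0,a)e^{-2at}$, the function $e^{-at}f(t)$ is in $L^2$ for every $a>0$, and hence also in $L^1$ by Cauchy--Schwarz. Thus $\LL f$ is analytic on $\CC_+$. Plancherel's identity $\|\hat k\|_2^2=2\pi\|k\|_2^2$ for $k\in L^2(\RR,H)$ \cite[Thm.~1.8.2]{ABHN} and Tonelli's theorem give
\[
\int_{\CP}\|\LL f(s+\epsilon)\|^2\,d\nu(x)\,dy
=\int_0^\infty e^{-2\epsilon t}\|f(t)\|^2w(t)\,dt .
\]
The right side increases to $\|f\|^2$ as $\epsilon\downarrow0$.
\end{proof}

We turn to the multiplier theorem. The case $U=X=H$ contains \cite[Thm.~2.2]{AP}.

\begin{thm}\label{thm:mult}
Let $\nu$ satisfy \eqref{eq:doubling}, let $U,X$ be Banach spaces, and let $G\in H^\infty(\LUX)$. Then $M_G:F\mapsto GF$ maps $A^2_\nu(U)$ into $A^2_\nu(X)$, and $\|M_G\|=\|G\|_\infty$.
\end{thm}

\begin{proof}
Inserting $\|G(s)F(s)\|\le\|G\|_\infty\|F(s)\|$ in \eqref{eq:norm} shows that $c:=\|M_G\|\le\|G\|_\infty$.

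Take unit vectors $u\in U$ and $\phi\in X^*$, and put $g(s)=\phi(G(s)u)$. For every $f\in A^2_\nu(\CC)$ we have $\|gf\|\le\|M_G(fu)\|\le c\|f\|$. By iteration, $\|g^nf_0\|\le c^n\|f_0\|$ for all $n$.

Suppose that $z\in\CC_+$ and $0<b<|g(z)|$, and let $\epsilon=\re z$. By continuity, $|g(s+\epsilon)|>b$ on some rectangle $E=\{0\le x<\delta,\ |y-\imag z|<\delta\}$. Hence
\[
b^{2n}\int_E|f_0(s+\epsilon)|^2\,d\nu(x)\,dy\le\|g^nf_0\|^2\le c^{2n}\|f_0\|^2 .
\]
The integral is positive, since $\nu[0,\delta)>0$ and $f_0$ has no zeros. Taking $2n$-th roots and letting $n\to\infty$ gives $b\le c$. Thus $|\phi(G(z)u)|\le c$ for all $z$, $u$ and $\phi$, that is, $\|G\|_\infty\le c$.
\end{proof}

It matters that we pass to a scalar function before taking powers. Iterating $M_G$ itself, when $U=X$, would detect only the spectral radius of $G(z)$.

\section{Stability of retarded systems}\label{sec:3}

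\subsection{The general criterion}

For $T\in\LX$, define
\[
m(T)=\begin{cases}1/\|T^{-1}\|&\text{if $T$ is invertible,}\\0&\text{otherwise.}\end{cases}
\]
In particular $m(pI)=|p|$ for $p\in\CC$. The one estimate we need is the following standard form of the Neumann series bound; compare \cite[Lemma~2.1]{LS}.

\begin{prop}\label{prop:lip}
For all $S,T\in\LX$ we have $|m(S)-m(T)|\le\|S-T\|$.
\end{prop}

\begin{proof}
Put $d=\|S-T\|$. By symmetry it suffices to show that $m(S)\ge m(T)-d$, and we may assume that $d<m(T)$. The series $\sum_{k\ge0}\bigl(T^{-1}(T-S)\bigr)^kT^{-1}$ then converges to an inverse of $S$, of norm at most $\sum_{k\ge0}d^k/m(T)^{k+1}=1/(m(T)-d)$.
\end{proof}

We can now prove the stability criterion \cite[Thm.~3.2]{AP}.

\begin{thm}\label{thm:stab}
Let $X$ be a Banach space, $A\in\LX$ and $h\ge0$. Let $P,Q$ be complex polynomials with $\deg P>\deg Q$, and put $T(s)=P(s)I+Q(s)e^{-sh}A$. The following are equivalent.
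\begin{enumerate}[(i)]
\item $T(\cdot)^{-1}\in H^\infty(\LX)$.
\item $T(s)$ is invertible for every $s\in\CP$.
\item $P(s)+\lambda Q(s)e^{-sh}\ne0$ for every $s\in\CP$ and $\lambda\in\sigma(A)$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $P$ is nonconstant, since otherwise $Q=0\ne P$ and all three statements hold. By Proposition~\ref{prop:lip}, the function $m(T(s))$ is continuous, and on $\CP$ it satisfies
\[
m(T(s))\ge|P(s)|-\|A\|\,|Q(s)|\longrightarrow\infty\qquad(|s|\to\infty).
\]
It therefore attains a minimum on $\CP$. As $\CC_+$ is dense in $\CP$,
\begin{equation}\label{eq:min}
\inf_{s\in\CC_+}m(T(s))=\min_{s\in\CP}m(T(s)).
\end{equation}
The left side is positive exactly when (i) holds, the inverse of an analytic function being analytic wherever it exists. The right side is positive exactly when (ii) holds.

Finally, (iii) restates (ii), because $pI+qA$ is invertible if and only if $p+q\lambda\ne0$ for all $\lambda\in\sigma(A)$. For $q\ne0$ this is the definition of the spectrum, and for $q=0$ it holds because $\sigma(A)\ne\emptyset$.
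\end{proof}

Since Theorem~\ref{thm:mult} allows Banach spaces, it applies to every stable system in Theorem~\ref{thm:stab}. Together with \eqref{eq:min}, it gives the gain.

\begin{cor}\label{cor:gain}
Suppose that the equivalent conditions of Theorem~\ref{thm:stab} hold, and let $G$ be given by \eqref{eq:G}. For every $\nu$ satisfying \eqref{eq:doubling}, the norm of $M_G$ on $A^2_\nu(X)$ is $1/\min_{s\in\CP}m(T(s))$.
\end{cor}

\begin{rem}
The same proof gives the equivalence of (i) and (ii), and the corollary, for
\[
T(s)=P(s)I+\sum_{j=1}^N Q_j(s)e^{-sh_j}A_j,
\]
where $P$ is nonconstant, $\deg Q_j<\deg P$, $h_j\ge0$ and $A_j\in\LX$. The lower bound becomes $|P(s)|-\sum_j\|A_j\|\,|Q_j(s)|$. The operators $A_j$ need not commute.
\end{rem}

\subsection{Examples}

In both examples we take $P(s)=s+1$ and $Q(s)=1$.

\begin{ex}
The spectrum of $A$ decides stability, but it does not determine the gain. Let
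$A=\begin{bmatrix}0&a\\0&0\end{bmatrix}$, with $a\ge0$, act on Euclidean $\CC^2$. Since $\sigma(A)=\{0\}$, the system is stable for every $h\ge0$, and
\[
G(s)=\frac1{s+1}\begin{bmatrix}1&\tau\\0&1\end{bmatrix},
\qquad \tau=-\frac{ae^{-sh}}{s+1}.
\]
The triangular matrix has norm $\bigl(|\tau|+\sqrt{|\tau|^2+4}\bigr)/2$, so $\|G(s)\|$ is largest on $\CP$ at $s=0$. By Corollary~\ref{cor:gain}, the gain is $\bigl(a+\sqrt{a^2+4}\bigr)/2$ on every $A^2_\nu(\CC^2)$, whatever the delay.
\end{ex}

\begin{ex}
Let $A=I+S$, where $S$ is the unilateral shift, so that $\sigma(A)=\{\lambda:|\lambda-1|\le1\}$. The last example of \cite{AP} gives the stability range $0\le h<2\pi/(3\sqrt3)\approx1.209$, obtained from $\lambda=2$. That range is slightly too large. Put $\alpha=\arctan\sqrt2$, and take
\[
\lambda=\sqrt3\,e^{-i\pi/6},\qquad s=i\sqrt2,\qquad
h=\frac{5\pi/6-\alpha}{\sqrt2}\approx1.176 .
\]
Then $|\lambda-1|=1$ and $\lambda e^{-sh}=-\sqrt3\,e^{i\alpha}=-(s+1)$. Condition (iii) of Theorem~\ref{thm:stab} fails, so the system is unstable at this delay.
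\end{ex}

\end{document}
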